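\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\args}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\At}{\mathrm{At}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ext}{\operatorname{Ext}}

\title{A Dichotomy for Maximum Entropy Reasoning\\ in Epistemic Probabilistic Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

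\begin{abstract}
For linear atomic constraints, the principle of maximum entropy answers conjunctive queries in polynomial time, but it makes all arguments independent. We determine how much dependence any tractable constraint language can offer. Consider a finite set of non-strict rational linear constraint schemes over Boolean arguments, possibly together with all linear atomic constraints. If in every maximum entropy model any two arguments are independent, equivalent or opposite, then the probability of a conjunction of literals can be computed to any given number of bits in polynomial time. Otherwise, this problem is \#P-hard. For hard languages that contain all linear atomic constraints, even estimating conditional probabilities up to an inverse polynomial additive error is \#BIS-hard.
\end{abstract}

\section{Introduction}

Epistemic probabilistic argumentation \cite{Thimm,Hunter,HPT} describes the beliefs of an agent by a probability function over sets of accepted arguments. Attacks and supports get their meaning from constraints on this function. Usually many functions satisfy the constraints, and the principle of maximum entropy selects one of them \cite{Paris}. The selected function has exponentially many values, so it matters for which kinds of constraints we can reason with it efficiently.

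Potyka \cite{Potyka} studied linear constraints that mention only probabilities of single arguments. He showed that their maximum entropy model is represented by a probability labelling, that is, by one number per argument, and that conjunctive queries take polynomial time. He also pointed out the drawback. All arguments become independent, so learning that an attacker is accepted does not change the belief in its target. One would like a fragment that keeps the running time and lets evidence raise or lower beliefs gradually.

We show that there is no such fragment among finite languages of non-strict rational linear constraint schemes, with or without the atomic constraints, unless \#P-hard problems can be solved in polynomial time. Call two arguments \emph{partially correlated} if they are neither independent nor equivalent nor opposite. Our main result, Theorem~\ref{thm:main}, says the following for every such language.
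\begin{enumerate}
\item If no maximum entropy model has partially correlated arguments, then satisfiability can be decided, and conjunctive queries can be answered to any given number of bits, in polynomial time.
\item If a single maximum entropy model has partially correlated arguments, then answering conjunctive queries to a given number of bits is \#P-hard. Arbitrary preprocessing of the knowledge base into a data structure of polynomial size does not help, unless $\#\mathrm{P}\subseteq\mathrm{FP/poly}$.
\end{enumerate}
For constraints that assign probability $1$ to formulas, this border is the one found by Creignou and Hermann \cite{CH} for counting satisfying assignments.

The general case does not follow from dichotomies for weighted counting \cite{DGJ}. A maximum entropy model is a weighted model, but we do not choose its weights. They are determined by the whole knowledge base, and they change when gadgets are combined. We therefore use one highly symmetric knowledge base for each input size and put the instance into the query. Symmetry makes the unknown weights equal, and an entropy inequality keeps them from degenerating. On the tractable side, the main difficulty is to find the worlds of positive probability.

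Sections~\ref{sec:background} and~\ref{sec:languages} introduce the setting and a class of \emph{elementary} probability functions. Section~\ref{sec:algorithm} gives the algorithm, and Section~\ref{sec:hardness} proves hardness and the dichotomy. Section~\ref{sec:atomic} turns to extensions of the atomic fragment. There we list the single constraints that can be added, and we show that approximating conditional queries is \#BIS-hard for every hard extension.

\section{Background}\label{sec:background}

Let $\args$ be a finite set of arguments. A \emph{world} is a vector $x\in\{0,1\}^\args$, which we also regard as a vector over $\F_2$. For $c\subseteq\args$, we write $x_c$ for the restriction of $x$ to $c$ and $W_c$ for the projection of a set $W$ of worlds. Affine subspaces and affine hulls $\aff(\cdot)$ of sets of worlds are taken over $\F_2$. The \emph{labelling} of a probability function $P$ on worlds is the map $A\mapsto P(A)$.

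A \emph{linear constraint} has the form $\sum_i c_i\,\pi(F_i)\le c_0$, with rational coefficients and propositional formulas $F_i$. It is satisfied by $P$ if $\sum_i c_iP(F_i)\le c_0$, and it is \emph{atomic} if every $F_i$ is an argument. Equations abbreviate pairs of inequalities. A \emph{model} of a set $\C$ of constraints is a probability function that satisfies all of them.

Logarithms have base $2$, $H$ denotes entropy and $h$ is the binary entropy function. A satisfiable $\C$ has a unique model $P^*_\C$ of maximum entropy, its \emph{ME model}. By uniqueness, $P^*_\C$ is invariant under every permutation of the arguments that preserves $\C$. Moreover, every model $P$ of $\C$ satisfies
\begin{equation}\label{eq:opt}
\supp P\subseteq\supp P^*_\C \qquad\text{and}\qquad \Ex_P[-\log P^*_\C]\le H(P^*_\C).
\end{equation}
This standard fact \cite{Csiszar} holds because the derivative of $H$ at $P^*_\C$ in the direction of $P$ equals $\Ex_P[-\log P^*_\C]-H(P^*_\C)$ and cannot be positive.

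\section{Constraint Languages and Elementary Models}\label{sec:languages}

\begin{definition}[Language]
A \emph{scheme} is a finite conjunction of linear constraints over placeholders. An \emph{instance} replaces the placeholders by arguments, not necessarily distinct. Let $\At$ be the set of all linear atomic constraints. A \emph{language} $\Gamma$ is a finite set of schemes, or the union of such a set with $\At$. A \emph{$\Gamma$-knowledge base} is a finite set of arguments with a finite set of instances of members of $\Gamma$.
\end{definition}

ME probabilities can be irrational, so the precision is part of the input. For fixed $\Gamma$, we consider two problems.
\begin{description}
\item[PArgSAT($\Gamma$):] Decide whether a given $\Gamma$-knowledge base is satisfiable.
\item[PArgME($\Gamma$):] Given a satisfiable $\Gamma$-knowledge base $\C$, a conjunction $Q$ of literals and an integer $b$ in unary, compute a rational number within $2^{-b}$ of $P^*_\C(Q)$.
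\end{description}

\begin{definition}[Partial Correlation, Elementary]
Arguments $A,B$ are \emph{partially correlated} under $P$ if they are not independent and $0<P(A\leftrightarrow B)<1$.

A probability function is \emph{elementary} if the arguments can be partitioned into mutually independent blocks, each of which is uniformly distributed on an affine subspace or has two complementary assignments as its support. A language is \emph{elementary} if the ME models of all its satisfiable knowledge bases are elementary.
\end{definition}

Marginals of elementary functions are elementary. By looking at marginals on two arguments, we see that elementary functions have no partially correlated arguments.

Let $W$ be a non-empty affine subspace. An argument $A$ is \emph{constant} if $x_A$ is constant on $W$. Two non-constant arguments are in the same \emph{class} if $x_A+x_B$ is constant on $W$. A class is \emph{free} if flipping all its coordinates maps $W$ to itself. So $W$ is the product of its projections to the free classes and its projection $W_0$ to the remaining arguments. A \emph{basis} is a set $\mathcal B$ of arguments such that the projection $W\to\F_2^{\mathcal B}$ is bijective.

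A labelling $L$ is \emph{admissible} for $W$ if
\begin{enumerate}
\item constant arguments get their value and all others get a value in $(0,1)$;
\item within a class, $L(A)=L(B)$ if $x_A+x_B=0$ on $W$, and $L(A)=1-L(B)$ otherwise;
\item non-constant arguments outside the free classes get $1/2$.
\end{enumerate}
In this case, $P_{W,L}$ denotes the function that independently chooses each free class according to $L$ and a uniform point of $W_0$. It has support $W$ and labelling $L$.

\begin{lemma}\label{lem:elementary}
For a probability function $P$ with affine support $W$, the following statements are equivalent:
\begin{enumerate}
\item $P$ is elementary.
\item The labelling $L$ of $P$ is admissible for $W$, and $P=P_{W,L}$.
\item The arguments of every basis are mutually independent.
\end{enumerate}
\end{lemma}
\begin{proof}
A block supported on two complementary assignments is a free class. The union of the other blocks is uniform on its projection of $W$. So 1 implies 2. A basis consists of one member of each free class and a basis of $W_0$, so 2 implies 3.

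Assume 3 and fix a basis $\mathcal B$. Every $A\notin\mathcal B$ satisfies $x_A=b_A+\sum_{u\in S_A}x_u$ on $W$ for some $S_A\subseteq\mathcal B$. Suppose that $|S_A|\ge2$ and $u\in S_A$. Exchanging $u$ for $A$ gives another basis, so $A$ is independent of $S_A\setminus\{u\}$. Depending on the values of these arguments, the conditional probability of $A$ is $P(u)$ or $1-P(u)$, and both cases occur. Hence $P(u)=1/2$.

Thus a basis argument with $P(u)\ne1/2$ occurs only in sets $S_A$ of size one, and its class is an independent block. The remaining arguments are affine functions of independent fair coins, so they are uniform on an affine subspace.
\end{proof}

\begin{example}
Let $\Gamma$ consist of $\At$ and the scheme
\[
\pi(X\oplus Y\oplus Z)=0\ \wedge\ \pi(X)=\pi(Y)=\pi(Z)=1/2 .
\]
Take a model of a $\Gamma$-knowledge base. Make the arguments in the parity equations uniform on the solution space of these equations, and make all others independent with their old probabilities. This preserves the constraints and does not lower the entropy. So $\Gamma$ is elementary.
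\end{example}

\begin{example}\label{ex:desiderata}
Potyka \cite{Potyka} suggests that $P(B\mid A)\le1/2$ should hold if $A$ attacks $B$, and $P(\neg B\mid A)\le1/2$ if $A$ supports $B$. Let $\Gamma$ consist of the corresponding schemes $\pi(X\wedge Y)\le\pi(X)/2$ and $\pi(X\wedge\neg Y)\le\pi(X)/2$, together with $\pi(X)=0$ and $\pi(X)=1$. A model stays a model if all non-constant arguments are replaced by independent fair coins. So $\Gamma$ is elementary. Proposition~\ref{prop:single} will show that $\Gamma\cup\At$ is not.
\end{example}

\section{Polynomial-time Algorithms for Elementary Languages}\label{sec:algorithm}

In this section, $\Gamma$ is elementary and $\C$ is a $\Gamma$-knowledge base over $\args$. Let $k\ge2$ bound the number of placeholders in the finite part of $\Gamma$, and call instances of these schemes \emph{local}. A \emph{scope} is any non-empty set of at most $k$ arguments. We first compute the support of $P^*_\C$ and then its labelling.

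\subsection{Computing the Support}

For an affine subspace $W$, let $\LP(W)$ be the linear program that asks for a labelling $L$ and, for every scope $c$, a probability function $\mu_c$ on $W_c$ such that
\begin{enumerate}
\item $L$ satisfies the atomic constraints of $\C$;
\item $\mu_c$ satisfies the local constraints of $\C$ whose arguments lie in $c$;
\item $\mu_c(A)=L(A)$ for all $A\in c$.
\end{enumerate}
Start with $W^0=\F_2^\args$. If $\LP(W^j)$ is infeasible, reject. Otherwise, let $R^j_c$ be the union of the supports of $\mu_c$ over all solutions, and put
\[
W^{j+1}=\{x\in W^j\mid x_c\in\aff R^j_c\text{ for all scopes }c\}.
\]
Stop when $W^{j+1}=W^j$. There are at most $|\args|+2$ rounds, and each takes polynomial time by linear programming and Gaussian elimination. By induction, every model of $\C$ is supported in every $W^j$. So the procedure rejects only unsatisfiable inputs.

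Suppose that it stops without rejecting, and let $W$ and $R_c$ be the final sets. Then
\begin{equation}\label{eq:join}
\aff R_c=W_c\qquad\text{and}\qquad W=\{x\mid x_c\in W_c\text{ for all scopes }c\}.
\end{equation}
By averaging, $\LP(W)$ has a rational solution $(L,\mu)$ with $\supp\mu_c=R_c$ for all $c$. We have to show that $\C$ has a model with support $W$. The idea is to build a much larger knowledge base for which $(L,\mu)$ comes from a real model, and to use that its ME model is elementary. This knowledge base occurs only in the analysis.

Let $s\ge2k$ be a power of two. Choose a finite set $\Omega$ such that all numbers $|\Omega|\mu_c(a)$ are integer multiples of $s$. Let $S_A$ be the set of vectors in $\F_2^\Omega$ with exactly $|\Omega|L(A)$ ones. A \emph{$c$-array} is a map $g:\Omega\to R_c$ that takes each value $a$ exactly $|\Omega|\mu_c(a)$ times. We call the values $g(\omega)$ its columns and the vectors $g_A=(g(\omega)_A)_{\omega}\in S_A$ its rows. For a family $F$ of functions $F_A:S_A\to\F_2$, let $F(g)=(F_A(g_A))_{A\in c}$.

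We need a fact that is familiar from the theory of integral designs \cite{GJ}. A \emph{slice} is the set of all vectors in $\F_2^\Omega$ with a given number of ones. Take a vector in a slice and $d$ disjoint pairs of positions, each holding one $0$ and one $1$. Swapping any subset of the pairs gives $2^d$ vectors, which we call a \emph{$d$-cube}.

\begin{lemma}\label{lem:degree}
Let $d\ge-1$. If an $\F_2$-valued function $\psi$ on a slice sums to zero over every $(d+1)$-cube, then it is the restriction of a polynomial of degree at most $d$ (the zero polynomial if $d=-1$).
\end{lemma}
\begin{proof}
We use induction on $|\Omega|$. The cases $d=-1$ and that of the slice without ones are trivial. If the vectors of the slice have at most $d$ zeros, then $\prod_{\omega:f(\omega)=0}(1+y_\omega)$ is the indicator of $f$ on the slice, and the claim holds for every function.

Otherwise, fix a position $\omega_0$. By induction, $\psi$ agrees with a polynomial of degree at most $d$ on the vectors with $y_{\omega_0}=0$. This polynomial sums to zero over every $(d+1)$-cube, because each monomial misses one of the pairs. After subtracting it, we may assume that $\psi$ vanishes for $y_{\omega_0}=0$. Let $\psi'$ be the restriction to $y_{\omega_0}=1$. Every $d$-cube in its domain leaves some zero unused, and pairing that zero with $\omega_0$ gives a $(d+1)$-cube. So $\psi'$ sums to zero over every $d$-cube. By induction it has degree at most $d-1$, and $\psi=y_{\omega_0}\psi'$.
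\end{proof}

The next lemma says that Gaussian elimination remains valid on arrays. This is not immediate, because a $c$-array need not extend to a map $\Omega\to W$ with all rows in the sets $S_A$.

\begin{lemma}\label{lem:lifting}
Let an affine subspace $Z^c\subseteq\F_2^c$ be given for each scope $c$, and let $Z=\{x\mid x_c\in Z^c\text{ for all }c\}$. Suppose that $F(g)\in Z^c$ for all $c$ and all $c$-arrays $g$. Then, for all $c$ and all $c$-arrays $g$, the assignment $F(g)$ extends to a point of $Z$.
\end{lemma}
\begin{proof}
We first extend each $F_A$ to a function $\hat F_A$ on $\F_2^\Omega$. If $A$ is constant in $W$, then $S_A$ is a single point, and we let $\hat F_A$ be constant. In each class of $W$, choose a representative $u$ and write $x_A=x_u+\sigma_A$ for its members. Since pairs are scopes, $f\in S_A$ if and only if $f+\sigma_A\in S_u$, where $\sigma_A$ is added to all entries. Choose a linear operator $\Ext_u$ that extends functions on $S_u$ to $\F_2^\Omega$ and that maps restrictions of polynomials of degree below $k$ to such polynomials. It exists because we can prescribe it on a suitable vector space basis. Put
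\[
\hat F_A(f)=\Ext_u\big(F_A(\,\cdot+\sigma_A)\big)(f+\sigma_A).
\]

Call a map on $\Omega$ \emph{blocked} if it is constant on the parts of some partition of $\Omega$ into sets of size $s$. We claim that $\hat F(g)\in Z^c$ for every blocked $g:\Omega\to W_c$. The lemma follows from this claim. Indeed, a $c$-array is blocked, and we can extend it part by part to a blocked map $\hat g:\Omega\to W$. Then $\hat F(\hat g)$ lies in $Z$ and extends $F(g)$.

To prove the claim, let $\sum_{A\in e}x_A=b$ be an equation that holds on $Z^c$. For $g:\Omega\to W_c$, the rows in the class of $u$ have the form $g_u+\sigma_A$ for a single vector $g_u$. Grouping by classes gives
\[
\Phi(g):=b+\sum_{A\in e}\hat F_A(g_A)=b'+\sum_u(\Ext_u\psi_u)(g_u).
\]
Here $u$ ranges over the classes that meet $c$, the function $\psi_u$ is the sum of $F_A(\,\cdot+\sigma_A)$ over the members $A\in e$ of the class, and $b'$ is a constant. We know that $\Phi$ vanishes on $c$-arrays.

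\emph{Step 1: each $\psi_u$ has degree below $k$.} For every other class $u'$ that meets $c$, there are two points of $R_c$ that differ on the class of $u$ and agree on the class of $u'$. Otherwise $x_u$ would be a function of $x_{u'}$ on $R_c$. Every function of one bit is affine, so by \eqref{eq:join} $u$ would be constant or in the class of $u'$.

Now take a $k$-cube in $S_u$, given by a vector $f$ and $k$ pairs. There are fewer than $k$ other classes. Assign a different pair to each, and place the two points just found on this pair, in the order required by $f$. On each remaining pair, place any two points of $R_c$ that are consistent with $f$. A $c$-array contains every point of $R_c$ at least $s\ge2k$ times, so these columns can be completed to a $c$-array with $g_u=f$. Sum $\Phi$ over the $2^k$ arrays obtained by swapping pairs. The constant cancels, and so does the term of each $u'$, since one of the swaps leaves its row unchanged. So $\psi_u$ sums to zero over the cube, and Lemma~\ref{lem:degree} applies.

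\emph{Step 2: $\Phi$ vanishes on all blocked $g:\Omega\to R_c$.} We use the counting argument behind Heged\H{u}s's lemma \cite{Hegedus}, with induction on the $\ell_1$-distance between the multiplicities of the columns of $g$ and those of a $c$-array. If the distance is positive, some value $a$ occurs too often, hence at least $2s$ times, and some $a'$ occurs too rarely. Choose a set $T$ of $2s-1$ positions with value $a$. For $Y\subseteq T$, let $g^Y$ be $g$ with $a$ replaced by $a'$ on $Y$.

By Step 1, $\Phi(g^Y)$ is a polynomial of degree below $s$ in the indicators $[\omega\notin Y]$, $\omega\in T$. A multilinear monomial of degree $i<s$ equals $1$ for $Y=\emptyset$ and for exactly $\binom{2s-1-i}{s}$ sets $Y$ of size $s$. This number is odd by Lucas's theorem. Therefore $\Phi(g)=\sum_{|Y|=s}\Phi(g^Y)$. Each $g^Y$ in the sum is blocked and has smaller distance, so $\Phi(g)=0$.

\emph{Step 3: $\Phi$ vanishes on all blocked $g:\Omega\to W_c$.} Fix the partition. As a function of the column placed on one part, $b+\sum_{A\in e}\hat F_A(g_A)$ is a sum of functions of single bits, so it is affine. Hence we can enlarge the set of allowed columns from $R_c$ to $\aff R_c=W_c$, one part at a time.
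\end{proof}

\begin{proposition}\label{prop:support}
If the procedure does not reject, then $\C$ is satisfiable and $\supp P^*_\C=W$.
\end{proposition}
\begin{proof}
Define a $\Gamma$-knowledge base $\tilde\C$ with arguments $(A,f)$, where $A\in\args$ and $f\in S_A$. For every scope $c$ and $c$-array $g$, it contains the local constraints of $\C$ within $c$, with each $A$ replaced by $(A,g_A)$. It also contains each atomic constraint of $\C$ under all substitutions $A\mapsto(A,f_A)$. Its worlds are the families $F$. Choosing $\omega\in\Omega$ uniformly and setting $F_A(f)=f(\omega)$ gives a model, under which $F(g)$ has distribution $\mu_c$ for every $c$-array $g$.

The ME model $\tilde P$ of $\tilde\C$ is invariant under permutations of $\Omega$. These act transitively on each $S_A$ and on the $c$-arrays. So $\tilde L(A)=\tilde P((A,f))$ does not depend on $f$, and the distribution $\nu_c$ of $F(g)$ does not depend on $g$. The pair $(\tilde L,\nu)$ solves $\LP(W^0)$. Since $\Gamma$ is elementary, each $\nu_c$ is elementary. Its support is affine and contains $R_c$ by \eqref{eq:opt}, so it contains $W_c$.

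Suppose that $(\tilde L,\nu)$ solves $\LP(W^0),\dots,\LP(W^j)$. Then $\supp\nu_c\subseteq Z^c:=\bigcap_{i\le j}\aff R_c^i$, and these subspaces define $Z=W^{j+1}$. Applying Lemma~\ref{lem:lifting} to every $F\in\supp\tilde P$ shows that $(\tilde L,\nu)$ solves $\LP(W^{j+1})$. By induction, $\supp\nu_c=W_c$ for all $c$.

The labelling $\tilde L$ is admissible for $W$. The first two conditions follow from the scopes of size one and two. For the third, consider a class on which $\tilde L\ne1/2$. Its intersection with a scope $c$ is empty or a class of $W_c$, and this class is free by Lemma~\ref{lem:elementary}. By \eqref{eq:join}, the class is free in $W$.

The marginal of $P_{W,\tilde L}$ on $c$ is elementary and has the same support and labelling as $\nu_c$. By Lemma~\ref{lem:elementary}, it equals $\nu_c$. So $P_{W,\tilde L}$ is a model of $\C$ with support $W$. Since every model is supported in $W$, the claim follows from \eqref{eq:opt}.
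\end{proof}

\subsection{Computing the Labelling}

\begin{theorem}\label{thm:easy}
If $\Gamma$ is elementary, then PArgSAT($\Gamma$) and PArgME($\Gamma$) can be solved in polynomial time.
\end{theorem}
\begin{proof}
The procedure above decides satisfiability and returns $W$. We know that $P^*_\C=P_{W,L^*}$ for some $L^*$. Fix a basis $\mathcal B$ of $W$, and let $\chi_S(x)=(-1)^{\sum_{A\in S}x_A}$. Whenever $S\subseteq c$, $S'\subseteq c'$ and $\chi_S=\pm\chi_{S'}$ on $W$, add the equation $\Ex_{\mu_c}\chi_S=\pm\Ex_{\mu_{c'}}\chi_{S'}$, with the same sign, to $\LP(W)$. The resulting program has polynomial size, and the marginals of $P^*_\C$ solve it. We maximize $\sum_{A\in\mathcal B}h(L(A))$ over this program.

Let $(L,\mu)$ be any solution. Among the functions $\chi_S$ with $S$ contained in a scope, choose one representative from each group that agrees on $W$ up to sign. The representatives are orthogonal on $W$, and each has a well-defined expectation $m(\chi)$ under $\mu$. So the real function $\sigma=|W|^{-1}\sum_\chi m(\chi)\chi$ on $W$ has marginal $\mu_c$ on every scope. It may take negative values. However, $P^*_\C$ is positive on $W$, so $(1-t)P^*_\C+t\sigma$ is a model of $\C$ for small $t>0$.

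By Lemma~\ref{lem:elementary}, $P^*_\C(x)$ is the product of the probabilities of the values $x_A$, $A\in\mathcal B$, for $x\in W$. The derivative of the entropy at $t=0$ is therefore
\[
\sum_{A\in\mathcal B}h'(L^*(A))\,\big(L(A)-L^*(A)\big),
\]
and it is at most $0$. Since $h''\le-4$, we obtain
\[
\sum_{A\in\mathcal B}h(L(A))\le\sum_{A\in\mathcal B}h(L^*(A))-2\sum_{A\in\mathcal B}\big(L(A)-L^*(A)\big)^2 .
\]
So a solution within $\varepsilon$ of the optimum determines $L^*$ on $\mathcal B$ up to $\sqrt\varepsilon$.

The ellipsoid method maximizes an efficiently computable concave Lipschitz function over a rational polytope up to error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ \cite{GLS}. To apply it, replace $h$ outside $[\varepsilon,1-\varepsilon]$ by its tangents. This changes $h$ by $O(\varepsilon)$ on $[0,1]$ and gives Lipschitz constant $O(\log(1/\varepsilon))$.

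Finally, $P_{W,L^*}(Q)$ is a product. Each free class contributes $0$, $1$, $L^*(A)$ or $1-L^*(A)$, where $A$ is its member in $\mathcal B$. The last factor is the fraction of $W_0$ that satisfies the remaining literals, which Gaussian elimination provides. The total error is at most $|\args|$ times the error in $L^*$.
\end{proof}

Conditional queries are equally easy. If $P^*_\C(Q)>0$, then either $Q$ determines $A$ on $W$, or $P^*_\C(A\mid Q)=L^*(A)$. So evidence settles an argument or leaves its probability unchanged.

\section{Non-elementary Languages}\label{sec:hardness}

\subsection{Symmetric Knowledge Bases}

Let $\D$ be a satisfiable knowledge base whose ME model $\mu$ is not elementary, and let $R=\supp\mu$. From now on, constants in $O(\cdot)$ depend only on $\D$.

Choose distinct arguments $t_1,\dots,t_r$ of $\D$ as \emph{terminals}. Let $U_1,\dots,U_r$ be disjoint sets, and let $\E\subseteq U_1\times\dots\times U_r$ cover all their elements. The knowledge base $\D[\E]$ contains one copy of $\D$ for each $e\in\E$. In this copy, $t_i$ is replaced by $e_i$, and the other arguments are replaced by fresh \emph{private} ones. We write $x_e$ for the values that a world $x$ gives to the copy.

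For a probability function $\sigma$ on the worlds of $\D$, let $\diag(\sigma)$ draw one world from $\sigma$ and use it for all copies. Since $\diag(\mu)$ is a model, $\D[\E]$ is satisfiable. We call $\E$ \emph{symmetric} if some group of permutations that preserve each $U_i$ and $\E$ acts transitively on $\E$. In this case, all elements of $U_i$ lie in equally many tuples.

\begin{lemma}\label{lem:gibbs}
Let $\E$ be symmetric, let $\D[\E]$ have $n$ arguments, and let $P$ be its ME model.
\begin{enumerate}
\item $\supp P=\{x\mid x_e\in R\text{ for all }e\in\E\}$.
\item $P(x)\ge2^{-O(n)}$ for all $x\in\supp P$.
\item There is $\varphi:R\to\mathbb R$ with $\log P(x)=\sum_{e\in\E}\varphi(x_e)$ for all $x\in\supp P$.
\end{enumerate}
\end{lemma}
\begin{proof}
The marginal of $P$ on a copy is a model of $\D$, so it is supported in $R$ by \eqref{eq:opt}. Conversely, let $x_e\in R$ for all $e$, and let $P_x$ be uniform on the orbit of $x$ under the group. It has the same marginal $\nu$ on every copy. With $\varepsilon=\min_{a\in R}\mu(a)<1$, we can write $\mu=\varepsilon\nu+(1-\varepsilon)\nu'$ for a probability function $\nu'$. Then $\varepsilon P_x+(1-\varepsilon)\diag(\nu')$ has marginal $\mu$ on every copy, so it is a model. Since $P$ is constant on the orbit, \eqref{eq:opt} gives $-\varepsilon\log P(x)\le H(P)\le n$. This proves 1 and 2.

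Let $\tau$ be a real function on $\supp P$ whose marginals on all copies vanish. Then $P\pm t\tau$ are models for small $t$, so $\sum_x\tau(x)\log P(x)=0$. By linear algebra, $\log P(x)=\sum_e\varphi_e(x_e)$ for some functions $\varphi_e$. Averaging over the group makes them equal.
\end{proof}

We choose the terminals according to two cases.

\emph{Case 1: $R$ is not affine.} As in \cite{CH,DGJ}, we extract a binary relation with three elements. Let $S$ be a minimal set of arguments for which $R_S$ is not affine. Every proper projection of $R_S$ is a full cube. Otherwise some argument of $S$ would be an affine function of the others, and we could delete it. So no two points missing from $R_S$ are adjacent in $\{0,1\}^S$.

Some two-dimensional face has exactly one missing point. If not, the non-empty set of missing points would be closed under changing two coordinates. It would then be a parity class, and $R_S$ would be affine. Let $t_1,t_2$ be the two directions of such a face, and let $z$ be its values on $S\setminus\{t_1,t_2\}$. We put $r=2$, and we say that $t_i$ is \emph{on} if it has its value from the missing point.

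\emph{Case 2: $R$ is affine.} By Lemma~\ref{lem:elementary}, there is a basis $t_1,\dots,t_r$ of $R$ whose arguments are not mutually independent. These are the terminals, and \emph{on} means accepted. The terminals determine the other arguments, so we identify $R$ with $\{0,1\}^r$. If $\mu_i$ is the marginal on $t_i$, then $I:=\sum_iH(\mu_i)-H(\mu)>0$.

For an odd prime $q$, equip $\F_q^{r+1}\times\F_q^{r+1}$ with the symplectic form $\langle(a,b),(a',b')\rangle=a\cdot b'-a'\cdot b$. Let each $U_i$ be a copy of the set of its $N$ non-zero vectors. Let $\E_q$ consist of the linearly independent $r$-tuples of pairwise orthogonal vectors. Call two vectors \emph{adjacent} if they are linearly independent and orthogonal. By Witt's extension theorem \cite{Artin}, the symplectic group is transitive on $\E_q$ and on adjacent pairs. So $\E_q$ is symmetric, and for $i\ne j$ all adjacent pairs in $U_i\times U_j$ lie in the same positive number of tuples. The knowledge base $\C_q=\D[\E_q]$ has size $q^{O(1)}$.

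For $X\subseteq U_i$ and $Y\subseteq U_j$, let $[X,Y]$ be the conjunction stating that, within $U_i\cup U_j$, exactly the arguments in $X\cup Y$ are on. Let $e(X,Y)$ be the number of adjacent pairs in $X\times Y$. We use the convention $0^0=1$.

\begin{lemma}\label{lem:spin}
Let $P$ be the ME model of $\C_q$. In time polynomial in $q$, we can list $O(1)$ triples $(i,j,E)$, where $E$ is a conjunction of literals, with the following properties. For each triple, there are $\alpha,\lambda,\kappa>0$ and $\beta\ge0$ with
\begin{equation}\label{eq:spin}
P(E\wedge[X,Y])=\alpha\,\lambda^{|X|}\kappa^{|Y|}\beta^{e(X,Y)}\qquad\text{for all }X\subseteq U_i,\ Y\subseteq U_j .
\end{equation}
The numbers $\alpha^{\pm1},\lambda^{\pm1},\kappa^{\pm1},\beta$ are at most $2^{q^{O(1)}}$. For at least one triple, $|\beta-1|\ge q^{-O(1)}$.
\end{lemma}
\begin{proof}
Let $\varphi$ be as in Lemma~\ref{lem:gibbs}. In Case 1, let $E$ give the values $z$ to $S\setminus\{t_1,t_2\}$ in every copy. Summing out the other private arguments leaves, for each copy, the same function of its two terminals. This function vanishes exactly when both are on. This gives \eqref{eq:spin} with $\beta=0$.

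In Case 2, we list one triple for each pair $i\ne j$ and each assignment $z$ to the other terminals. The conjunction $E$ sets all arguments in $U_l$ to $z_l$, for $l\ne i,j$. Then \eqref{eq:spin} holds, and $\log\beta$ is a positive integer multiple of the mixed difference
\[
\varphi(1,1,z)-\varphi(1,0,z)-\varphi(0,1,z)+\varphi(0,0,z),
\]
where the first two entries are the coordinates $i$ and $j$. Let $\delta$ be the largest absolute value of a mixed difference, and put $\eta=r^2\delta|\E_q|$. We show that $\eta\ge I/4$, which gives the lower bound on $|\beta-1|$.

By telescoping, $\varphi$ differs by at most $r^2\delta$ from a sum of functions of single coordinates. Use this sum in place of $\varphi$ and normalize. We obtain a product distribution $\Pi$ on $U_1\cup\dots\cup U_r$ with $|\log P-\log\Pi|\le2\eta$, under which all arguments in one $U_i$ have the same probability. Let $\rho$ and $\nu$ be the marginals of $\Pi$ and $P$ on a copy. The world that uses $a\in R$ for all copies has probability $\rho(a)^N$ under $\Pi$. Since $\rho$ is a product distribution and $\diag(\mu)$ is a model, \eqref{eq:opt} yields
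\[
N\big(H(\mu)+I\big)\le N\,\Ex_\mu[-\log\rho]=\Ex_{\diag(\mu)}[-\log\Pi]\le H(P)+2\eta .
\]
On the other hand, $\nu\le2^{2\eta}\rho$ and $\nu$ is a model of $\D$. So
\[
H(P)\le N\sum_iH(\nu_i)\le N\,\Ex_\nu[-\log\rho]\le N\big(H(\nu)+2\eta\big)\le N\big(H(\mu)+2\eta\big).
\]
Together, these inequalities give $I\le4\eta$.

In both cases, $\alpha$, $\alpha\lambda$ and $\alpha\kappa$ are positive probabilities, and $\alpha\lambda\kappa\beta$ is a probability. The remaining bounds follow from item 2 of Lemma~\ref{lem:gibbs}.
\end{proof}

\subsection{Counting with Conjunctive Queries}

Consider an argument in $U_j$ that has at most two neighbours in $X$. Summing it out of \eqref{eq:spin} gives a factor $1+\kappa$, $(1+\kappa)\theta$ or $(1+\kappa)\theta^2\gamma$ for zero, one or two neighbours, where
\begin{equation}\label{eq:theta}
\theta=\frac{1+\kappa\beta}{1+\kappa},\qquad
\gamma=\frac{(1+\kappa)(1+\kappa\beta^2)}{(1+\kappa\beta)^2}=1+\frac{\kappa(1-\beta)^2}{(1+\kappa\beta)^2}.
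\end{equation}
If $\beta\ne1$, then $\theta\ne1$ and $\gamma>1$. This suffices for polynomial interpolation in the style of \cite{Valiant}.

\begin{proposition}\label{prop:hard}
If $\Gamma$ is not elementary, then PArgME($\Gamma$) is \#P-hard under polynomial-time Turing reductions. The reduction uses only one knowledge base for each input size.
\end{proposition}
\begin{proof}
We count the independent sets of a graph $G$ on $\{1,\dots,m\}$, which is \#P-hard \cite{Valiant}. Let $e_G(X)$ be the number of edges inside $X$. The answer is $Z_G(1,0)$, where
\[
Z_G(y,w)=\sum_{X\subseteq\{1,\dots,m\}}y^{|X|}w^{e_G(X)}.
\]
Let $q$ be the least prime above $m^3+m+1$. All queries go to $\C_q$. For each triple from Lemma~\ref{lem:spin}, four queries of the form \eqref{eq:spin}, with $X$ and $Y$ ranging over the subsets of an adjacent pair, give $\alpha,\lambda,\kappa,\beta$ to any polynomial number of bits. So we can select a triple with $|\beta-1|\ge q^{-O(1)}$.

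Represent the vertex $a$ by $u_a=((1,a,a^2,0,\dots,0),0)\in U_i$. Represent a non-zero polynomial $p=p_0+p_1T+p_2T^2$ over $\F_q$ by $v_p=(0,(p_0,p_1,p_2,0,\dots,0))\in U_j$. Then $u_a$ and $v_p$ are adjacent if and only if $p(a)=0$.

Let $0\le t\le m^2$ and $m^3\le s\le m^3+m$. Form a set $Y_{s,t}\subseteq U_j$ from $t$ distinct non-zero scalar multiples of $(T-a)(T-b)$ for every edge $\{a,b\}$, and $s-t\deg(a)$ such multiples of $T-a$ for every vertex $a$. Each $u_a$ has exactly $s$ neighbours in $Y_{s,t}$. Let $Q_{s,t}$ be the conjunction of $E$ with the literals that switch off all arguments of $U_i\cup U_j$ outside $\{u_1,\dots,u_m\}\cup Y_{s,t}$. By \eqref{eq:spin} and \eqref{eq:theta},
\[
P^*_{\C_q}(Q_{s,t})=\alpha\,(1+\kappa)^{|Y_{s,t}|}\,Z_G(y_s,w_t),\qquad y_s=\lambda\theta^s,\quad w_t=\gamma^t .
\]
The degrees of $Z_G$ are at most $m$ and $m^2$, so Lagrange's formula gives
\[
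Z_G(1,0)=\sum_{s,t}Z_G(y_s,w_t)\prod_{s'\ne s}\frac{1-y_{s'}}{y_s-y_{s'}}\prod_{t'\ne t}\frac{-w_{t'}}{w_t-w_{t'}} .
\]
By Lemma~\ref{lem:spin} and \eqref{eq:theta}, the numbers $\theta^{\pm1}$, $\gamma$, $|\theta-1|^{-1}$ and $(\gamma-1)^{-1}$ are at most $2^{m^{O(1)}}$. So all factors, and the inverses of all denominators, are at most $2^{m^{O(1)}}$ in absolute value. There are polynomially many factors. Hence oracle answers with polynomially many bits determine the integer $Z_G(1,0)$ up to an error below $1/2$.
\end{proof}

\subsection{The Dichotomy}

A non-elementary model can have pairwise independent arguments. However, the language then produces a partial correlation elsewhere.

\begin{lemma}\label{lem:twins}
If $\Gamma$ is not elementary, then two arguments are partially correlated under the ME model of some $\Gamma$-knowledge base.
\end{lemma}
\begin{proof}
We find arguments $A,A'$ and a set $Z$ of other arguments such that, given $Z$, the two are independent and have the same conditional probability $p(Z)$. Moreover, $p(Z)$ will not be constant and will lie in $(0,1)$ with positive probability. Then the covariance of $A$ and $A'$ is $\operatorname{Var}p(Z)>0$ and $P(A\leftrightarrow A')<1$, so they are partially correlated.

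In Case 1, take two copies of $\D$ that share exactly $Z=S\setminus\{t_1\}$, and let $A,A'$ be the two copies of $t_1$. This knowledge base has the form $\D[\E]$ with terminals $S$ and symmetric $\E$. Lemma~\ref{lem:gibbs} gives the conditional independence and the equality of the conditional probabilities. Given $z$, we have $p(Z)\in\{0,1\}$ if $t_2$ is on, and $p(Z)\in(0,1)$ if $t_2$ is off.

In Case 2, take $\C_3$ and a triple $(i,j,E)$ with $\beta\ne1$. Let $A,A'$ be vectors $u,-u\in U_i$, and let $Z=\bigcup_{l\ne i}U_l$. Replacing $u$ by $-u$ in position $i$ is a bijection between the tuples through $A$ and those through $A'$. So Lemma~\ref{lem:gibbs} gives the same two properties, with $p(Z)\in(0,1)$. By \eqref{eq:spin}, $p(Z)$ is not constant.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\Gamma$ be a finite set of schemes, possibly together with $\At$.
\begin{enumerate}
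\item If no ME model of a $\Gamma$-knowledge base has partially correlated arguments, then $\Gamma$ is elementary, and PArgSAT($\Gamma$) and PArgME($\Gamma$) can be solved in polynomial time.
\item Otherwise, PArgME($\Gamma$) is \#P-hard. Moreover, unless $\#\mathrm{P}\subseteq\mathrm{FP/poly}$, the ME models have no representation of polynomial size from which these queries can be answered in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
Item 1 follows from Lemma~\ref{lem:twins} and Theorem~\ref{thm:easy}. In the other case, $\Gamma$ is not elementary and Proposition~\ref{prop:hard} applies. A representation of $P^*_{\C_q}$ would serve as advice for all graphs with $m$ vertices.
\end{proof}

\section{Extensions of the Atomic Fragment}\label{sec:atomic}

\subsection{Adding Single Constraints}

If each scheme is a single inequality or equation, the criterion becomes explicit. Apart from identifying arguments, nothing can be added to Potyka's fragment.

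\begin{proposition}\label{prop:single}
Let $\Delta$ be a finite set of schemes, each of which is one linear inequality or equation. Then $\At\cup\Delta$ is elementary if and only if every member of $\Delta$ is equivalent to a set of linear atomic constraints, or to $\pi(F)=1$ for a conjunction $F$ of equivalences between literals and of literals.
\end{proposition}
\begin{proof}
If the condition holds, we can substitute the equivalences and literals. Only atomic constraints remain, and their ME model is a product distribution \cite{Potyka}. So the language is elementary.

Conversely, assume that it is elementary. Write a member of $\Delta$ as $\Ex_Pf\le0$ or $\Ex_Pf=0$, with $f:\{0,1\}^k\to\mathbb Q$.

Suppose that $f$ takes both signs and is not of the form $c_0+\sum_ic_ix_i$. Then there is a real function $\tau$ on $\{0,1\}^k$ with vanishing total sum and vanishing one-dimensional marginals such that $\sum_x\tau(x)f(x)<0$. Let $P_L$ be the product distribution with labelling $L$. The expectation $\Ex_{P_L}f$ takes both signs on $(0,1)^k$. So it has a zero $L_0\in(0,1)^k$ that is a limit of rational $L$ with $\Ex_{P_L}f>0$. Scale $\tau$ so that $P_{L_0}+\tau$ is positive. For such an $L$ close to $L_0$, some point on the segment from $P_L$ to $P_L+\tau$ is positive and gives $f$ expectation $0$. Hence our constraint, together with the constraints $\pi(X_i)=L(X_i)$, has an ME model with full support. If this model were elementary, it would be $P_L$, which violates the constraint. So an $f$ with both signs defines an atomic constraint.

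If $f$ does not take both signs, the constraint is trivial, unsatisfiable, or says that $P$ is supported in the non-empty set $R=f^{-1}(0)$. The first two cases are atomic. In the last case, the ME model of the constraint alone is uniform on $R$, so $R$ is affine. For a non-constant argument $A$, adding $\pi(A)=1/3$ leaves the support unchanged, so the class of $A$ is free by Lemma~\ref{lem:elementary}. Therefore $R$ is defined by literals and equivalences.
\end{proof}

In particular, adding the conditional bound $\pi(X\wedge Y)\le c\,\pi(X)$ for one rational $c\in[0,1)$, or $\pi(X\wedge Y)\ge c\,\pi(X)$ for one rational $c\in(0,1]$, makes the atomic fragment \#P-hard.

\subsection{Approximating Conditional Queries}

Proposition~\ref{prop:hard} uses very precise answers. For extensions of the atomic fragment, coarse answers to conditional queries are hard as well. Let \#BIS be the problem of counting the independent sets of a bipartite graph. It is complete for a large class of approximate counting problems \cite{DGGJ}. No fully polynomial randomized approximation scheme (FPRAS) is known for it, although there is a subexponential algorithm \cite{LY}.

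\begin{theorem}\label{thm:bis}
Let $\Gamma\supseteq\At$ be a non-elementary language. Suppose that a randomized algorithm, given a satisfiable $\Gamma$-knowledge base $\C$, an argument $A$, a conjunction $Q$ of literals with $P^*_\C(Q)>0$ and $\varepsilon>0$, returns a number within $\varepsilon$ of $P^*_\C(A\mid Q)$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$. Then \#BIS has an FPRAS.
\end{theorem}
\begin{proof}
\emph{Step 1: the knowledge base.} By Lemma~\ref{lem:twins}, there is a knowledge base whose ME model has partially correlated arguments $A,B$. Its rational models are dense among all its models. Choose one close to the ME model, and add constraints that fix $\pi(A)$ and $\pi(B)$ to their values in it. The new ME model has almost the old maximum entropy. By compactness and uniqueness, it is close to the old ME model. Partial correlation is an open condition.

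So we obtain a knowledge base $\D$ that fixes $\pi(A),\pi(B)\in(0,1)$ and whose ME model $\mu$ makes $A,B$ partially correlated. At least three of their four value combinations have positive probability. Define \emph{on} so that the missing combination, if any, is (on, on).

We use $A,B$ as terminals. Let $U_1$ consist of $n\ge3$ \emph{hubs}. Let $U_2$ contain $M$ \emph{links} for each pair of hubs, and put $N=|U_2|=M\binom n2$. Let $\E$ join each link to its two hubs. Then $\E$ is symmetric and $\D[\E]$ has $O(N)$ arguments. By Lemma~\ref{lem:gibbs}, its ME model $P$ satisfies
\[
P([X,Y])=\alpha\lambda^{|X|}\kappa^{|Y|}\beta^{e(X,Y)},
\]
where $e(X,Y)$ now counts the pairs in $\E\cap(X\times Y)$. Given the hubs, a link with $j$ of its hubs on is on with probability $p_j=\kappa\beta^j/(1+\kappa\beta^j)$.

\emph{Step 2: for all large $n$ and all $M$, the numbers $\kappa^{\pm1}$, $\beta$ and $|\beta-1|^{-1}$ are $O(1)$.} We have
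\[
\kappa^N=\frac{P([\emptyset,U_2])}{P([\emptyset,\emptyset])},\qquad(\kappa\beta^2)^N=\frac{P([U_1,U_2])}{P([U_1,\emptyset])}.
\]
So item 2 of Lemma~\ref{lem:gibbs} bounds $\kappa^{\pm1}$ and $\beta$.

For a model $\sigma$ of $\D$, let $I(\sigma)$ be the mutual information of $A$ and $B$. Let $J(\sigma)$ be the conditional entropy of the other arguments given $A,B$, which is concave in $\sigma$. Put
\[
\Psi(\sigma)=H_\sigma(B\mid A)+2J(\sigma).
\]
Since the marginals of $A$ and $B$ are fixed, $H=J-I$ and $\Psi=2J-I$ up to additive constants.

If $A,B$ are independent under $\sigma$, then $\sigma$ does not maximize $\Psi$. Indeed, $H(\mu)>H(\sigma)$ gives $J(\mu)>J(\sigma)$. Along $(1-t)\sigma+t\mu$, the function $J$ therefore grows at least linearly in $t$, while $I=O(t^2)$.

Let $\nu$ be the marginal of $P$ on a copy. The chain rule gives $H(P)\le n+N\Psi(\nu)$. Conversely, every model $\sigma$ of $\D$ yields a model of $\D[\E]$ with entropy at least $N\Psi(\sigma)$. To obtain it, give all hubs one common value, and then draw the links and the private arguments conditionally independently according to $\sigma$. Hence $\Psi(\nu)\ge\max\Psi-2/(n-1)$. By compactness, the covariance of $A$ and $B$ under $\nu$ is bounded away from $0$ for large $n$. Its absolute value is at most $\max_j|p_j-p_0|=O(|\beta-1|)$, which proves the claim.

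\emph{Step 3: the hubs are balanced.} With $\theta,\gamma$ from \eqref{eq:theta}, put $d=M\log\theta$ and $g=M\log\gamma$. By Step 2, $g=\Theta(M)$ and $|d|=O(M)$. Summing out the links of a pair $u,v$ gives a factor proportional to $2^{d(x_u+x_v)+gx_ux_v}$, where $x_u=1$ means that $u$ is on. So the probability that exactly the hubs in $X$ are on is proportional to
\[
2^{\tau|X|-g|X|(n-|X|)/2},\qquad\text{where }\tau=\log\lambda+(n-1)(d+g/2).
\]
If $g\ge4$, the sets other than $\emptyset$ and $U_1$ have total probability at most $2^n2^{-2(n-1)}$. Each hub is on with a fixed probability in $(0,1)$. Hence $2^{n\tau}=\Theta(1)$ for large $n$, that is, $|\tau|=O(1/n)$.

\emph{Step 4: the reduction.} Let $G$ be a bipartite graph with $m\ge2$ vertices, let $0<\varepsilon\le1/10$, and put $\eta=\varepsilon/m$. By taking medians, we may assume that all answers of the algorithm are within the requested error. Choose $M=O(m+\log(1/\varepsilon))$ such that $2^{-g}\le\varepsilon4^{-m}$ for all large $n$.

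Dirichlet's approximation theorem, applied to $md/g$, gives integers $K\ge m$ and $z$ with $|Kd-zg|\le\eta$. Both $K$ and $|z|$ are at most $K_0=O(mM/\eta)$, a bound that does not depend on $n$. Choose an odd $n=O(K_0)$ with $n\ge10K_0$ that is large enough for Steps 2 and 3 and for $|\tau|\le\eta$. The numbers $p_0$ and $p_1$ are answers to conditional queries. By Step 2, they determine $d$ and $g$ up to any inverse polynomial error. So exhaustive search finds $K,z$ in the above range with $|Kd-zg|\le3\eta$.

Identify the vertices of $G$ with $m$ hubs. To \emph{cut} a pair of hubs means to condition all its links to be off, which removes the factor of this pair. Let $Q$ be the following condition, which has positive probability.
\begin{enumerate}
\item Of the hubs outside $G$, a fixed set of $(n-1)/2+z$ is on and the rest is off.
\item All non-adjacent pairs of vertices of $G$ are cut.
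\item For each vertex $u$, we cut $j_u$ pairs joining $u$ to outside hubs that are on. Here $j_u=\deg(u)$ for left vertices and $j_u=0$ for right vertices.
\item For each vertex $u$, we cut further pairs joining $u$ to outside hubs that are off, until exactly $K$ pairs at $u$ are cut.
\end{enumerate}
Given $Q$, the coefficient of $x_u$ in the exponent of the weight is
\[
\log\lambda+(n-1-K)d+\Big(\frac{n-1}2+z-j_u\Big)g=\tau'-j_ug,
\]
where $\tau'=\tau+zg-Kd$ satisfies $|\tau'|\le4\eta$. Each edge $\{u,v\}$ adds $gx_ux_v$. So a set $X$ of vertices has weight $2^{\tau'|X|-g\,v(X)}$, where $v(X)$ counts the edges with left end in $X$ and right end outside $X$.

Complementing the right side turns the sets with $v(X)=0$ into the independent sets of $G$. Let $i(G)$ be their number. Each of these sets has weight between $2^{-4\varepsilon}$ and $2^{4\varepsilon}$, and every other set has weight at most $2\varepsilon4^{-m}$. So a set with $v(X)=0$ has conditional probability $(1\pm O(\varepsilon))/i(G)$, and every other set has conditional probability below $3^{-m}$.

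Now fix the vertices one after another. Each time, estimate the conditional probability up to $\eta$ and take a value whose estimate is at least $1/2$. The resulting set $X$ has conditional probability at least $3^{-m}$, so $v(X)=0$. The product of the estimates is $(1\pm O(\varepsilon))/i(G)$, and its inverse is the required approximation.
\end{proof}

\section{Related Work}

That maximum entropy reasoning is infeasible for unrestricted knowledge bases has long been known \cite{Paris}. Singh and Vishnoi \cite{SV} showed that computing maximum entropy distributions with given marginals over a family of sets is equivalent to counting. Bresler, Gamarnik and Shah \cite{BGS} and Montanari \cite{Montanari} proved that recovering the parameters of graphical models from their marginals is hard. The reductions in these papers choose the prescribed marginals freely. They do not classify languages of fixed schemes, in which no marginal need be adjustable. On the tractable side, Theorem~\ref{thm:easy} extends Potyka's labelling method \cite{Potyka} from $\At$ to every elementary language.

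The closest classifications concern Boolean counting problems. Creignou and Hermann \cite{CH} showed that counting solutions is polynomial for affine relations and \#P-hard otherwise. Dyer, Goldberg and Jerrum \cite{DGJ} showed that the problem with non-negative rational weights is polynomial if all functions are of product type or all are pure affine, and \#P-hard otherwise. Elementary models are built from the same two ingredients. In our setting they can occur in one tractable language, because a scheme can force the arguments in its parity equations to have probability $1/2$.

Several tools are borrowed. Linear programming and affine relaxations have been combined for promise constraint satisfaction \cite{BGWZ}. The knowledge base $\tilde\C$ adapts a standard construction that turns linear programming solutions into symmetric instances \cite{KOTYZ}. Representing consistent local marginals by a signed measure is the idea of \cite{AB}. Step 4 of Theorem~\ref{thm:bis} follows Goldberg and Jerrum \cite{GJIsing} in simulating implications by strong ferromagnetic couplings with local fields.

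\section{Discussion and Future Work}

The independence found in the atomic fragment is close to the most that polynomial time allows. For every language considered here, either evidence can only settle an argument or leave its probability unchanged, or conjunctive queries are \#P-hard. In the first case, the ME model is described by a labelling and a system of parity equations, and both can be computed efficiently, the labelling to any given precision.

Several questions remain. Our hardness proofs use conjunctions whose length grows with the knowledge base, and we do not classify queries of bounded length. Theorem~\ref{thm:bis} needs the atomic constraints, and we do not classify approximation without them. Proposition~\ref{prop:single} makes the criterion explicit for extensions of $\At$ by single constraints, but we give no procedure that decides it for arbitrary schemes. Finally, we assumed non-strict constraints and two-valued arguments. With three-valued labellings, one would have to combine the present arguments with the counting dichotomy for larger domains \cite{Bulatov}.

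\end{document}
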